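# Excitatory Integrate and Fire Networks, Dimension of the Limit Set and Hyperchaotic Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ identical leaky integrate and fire neurons with instantaneous all-to-all excitation. The weights are arbitrary, except that each is at least $1/p$ times the threshold. We ask how many degrees of freedom such a network can keep forever. We prove that after a bounded number of firings the whole Poincaré section collapses into finitely many affine subspaces of an explicit dimension $D(n,p)$. This bound is attained when $n\le p+1$ and when $n\ge 8p/7+1$, and it is optimal up to $O(\sqrt p)$ in between. The largest possible dimension of the limit set is $p-1$ for $n=p$, and one more neuron halves it. For $8p/7+1\le n\le 2p-1$ it is $\lceil (2p-1-n)/3\rceil$. Almost all these degrees of freedom can be chaotic and observable. Except possibly for $p-2\le n\le p$, there are open sets of weakly leaky networks with a physical measure having $D(n,p)-O(\sqrt p)$ positive Lyapunov exponents.

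## 1 Introduction

In a network of excitatory pulse-coupled neurons, two mechanisms compete. The leak makes the interactions amplify differences of timing. The avalanches reset several neurons to the same potential, and so erase information. When the weights are equal, neurons that fire together stay together, and Mirollo and Strogatz [14] proved that almost every orbit synchronizes. When the weights differ, such neurons can separate again, and much less is known.

Catsigeras and Guiraud [5] obtained a result that depends only on the size $n$ of the network and on its smallest weight. Let $\theta$ be the threshold, and let $p$ be an integer such that every weight is at least $\theta/p$. They proved that all the orbits synchronize if $n\ge p^2$. Quadratic conditions of this kind were later used for more general cells [4] and for noisy networks [12]. The paper [5] also exhibits two clusters that alternate forever and a repelling orbit of period two, and it suggests that chaotic sets might exist.

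Other works on non-synchronized states concern different regimes. For equal weights and no leak, the final clusters are classified in [15]. Chaos has been observed numerically in excitatory networks with pulses of finite width [16], and long chaotic transients in diluted networks with delay [20].

A synchronized network has lost all its degrees of freedom. The question of this paper is how many it can keep when it is too small to be forced to synchronize. We know of no earlier work on this question.

Let $\mathcal N(n,p)$ be the set of the networks of [5] with $n$ neurons and all weights at least $\theta/p$. Let $\rho:\Sigma\to\Sigma$ be the return map, whose domain has dimension $n-1$. The *limit set* and its largest Hausdorff dimension are
$$\Omega:=\bigcap_{k\ge0}\overline{\rho^k(\Sigma)},\qquad \Delta(n,p):=\sup_{\mathcal N(n,p)}\dim\Omega .$$
For $n\le p$ put $D(n,p):=n-1$. For $n>p$ put
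$$D(n,p):=\max_{j\ge0}\lfloor j\,a_j\rfloor,\qquad\text{where}\quad a_j:=\frac{p-jd}{2j+1},\quad d:=n-p-1, \tag{1}$$
and $j$ ranges over the integers. A *hyperchaotic attractor of dimension $L$* is a physical measure that is absolutely continuous on finitely many $L$-dimensional planes and has $L$ positive Lyapunov exponents (Definition 5.1). Our results can be summarized as follows.

**Theorem 1.** *Let $n,p\ge2$.*

*1) For every network of $\mathcal N(n,p)$, after a number of firings depending only on $n$ and $p$, all the orbits lie in a finite union of affine subspaces of dimension at most $D$. In particular $\Delta\le D$.*

*2) If $n\le p+1$ or $n\ge 8p/7+1$, then $\Delta=D$. Explicitly,*
$$\Delta(n,p)=\begin{cases}n-1&\text{if } n\le p,\\ \lfloor (p-1)/2\rfloor&\text{if } n=p+1,\\ \max\{0,\lceil (2p-1-n)/3\rceil\}&\text{if } n\ge 8p/7+1.\end{cases}$$
*For every $n>p$ we have $\Delta\ge\max_{j\ge0}j\lfloor a_j\rfloor$.*

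*3) The set $\mathcal N(n,p)$ contains a nonempty open set of networks with a hyperchaotic attractor*

- *of dimension $D-2$, if $D\ge3$ and either $n\le p-3$ or $n\ge 8p/7+1$;*
- *of dimension at least $D-3\sqrt p$, if $p\ge100$ and $p<n<8p/7+1$.*

An invariant measure is carried by $\Omega$, so $D-3\sqrt p\le\Delta\le D$ for all $n$ when $p\ge100$. Hence, if $p\to\infty$ and $n/p\to c\ne1$,
$$\frac{\Delta(n,p)}{p}\longrightarrow\begin{cases}c&\text{if } c<1,\\[1mm] \displaystyle\max_{j\ge0}\frac{j\,(1-j(c-1))}{2j+1}&\text{if } c>1.\end{cases}$$
For $0<c<2$, $c\neq1$, the same limit holds for the largest dimension of a hyperchaotic attractor. This profile jumps from $1$ to $1/2$ at $c=1$. It then follows a convex polygon with infinitely many corners, located at $c=2j^2/(2j^2-1)=2,\ 8/7,\ 18/17,\dots$

Part 1) is proved in Section 3, by a reduction to a problem on sets of integers with forbidden differences. Part 2) is proved in Section 4, and its lower bounds hold for every suprathreshold current. Part 3) is proved in Section 5. Its networks have a weak leak (equivalently, a strong current), and three of their weights exceed the threshold. For $p+1<n<8p/7+1$ our two bounds on $\Delta$ can differ by the rounding, and we do not determine $\Delta$ when they do.

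## 2 Excitatory integrate and fire network

### 2.1 Definition of the model

We use the model of [5], with set of neurons $I=\{0,\dots,n-1\}$. Below the threshold $\theta$, each potential obeys $\dot V_i=-\gamma(V_i-\beta)$, where $\gamma>0$ and $\beta>\theta>0$. The weight from $k$ to $i\ne k$ is $H_{ki}\ge\theta/p$. After rescaling the potentials and the time, we may assume
$$\theta=p,\qquad H_{ki}\ge1,\qquad \dot V_i=1-\epsilon V_i,\qquad 0<\epsilon<1/p,$$
where $\epsilon$ is $\theta/(p\beta)$ in the original units. We identify $\mathcal N(n,p)$ with this set of parameters $(\epsilon,H)$. For $i\notin J$ we write $H(J,i):=\sum_{k\in J}H_{ki}$.

When some potentials reach $p$, an instantaneous *avalanche* takes place. Start with the set $J$ of the neurons at the threshold, and repeatedly add to $J$ every neuron $i$ such that $V_i+H(J,i)\ge p$. The neurons of the final set $J$ are reset to $0$. Every other potential $V_i$ increases by $H(J,i)$.

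The negative potentials allowed in [5] disappear after a bounded number of avalanches, since each avalanche either resets a neuron or raises it by at least $1$. We therefore work on the section
$$\Sigma:=\{V\in[0,p)^n:\ \min_i V_i=0\}.$$
The return map $\rho$ sends a state of $\Sigma$ to the state just after the next avalanche. Note that a potential is strictly increasing between two of its resets.

### 2.2 The return map in homogeneous coordinates

Put $\kappa:=1-\epsilon p$ and $Y_i:=(1-\epsilon V_i)e^{\epsilon t}>0$. The vector $Y$ is constant between avalanches. If the neuron $a$ starts the avalanche $J$ at time $t$, then $e^{\epsilon t}=Y_a/\kappa$. So the avalanche acts linearly:
$$Y_i\mapsto \frac{Y_a}{\kappa}\quad(i\in J),\qquad Y_i\mapsto Y_i-\epsilon H(J,i)\frac{Y_a}{\kappa}\quad(i\notin J). \tag{2}$$
The new value of $1-\epsilon V_i$ is the new ratio $Y_i/Y_a$. Thus $\rho$ has finitely many branches, each of them projective. In particular, if a subset of $\Sigma$ lies in finitely many affine subspaces of dimension at most $L$, then so does its image.

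## 3 Upper bound on the dimension

**Theorem 2.** *There is $k_0=k_0(n,p)$ such that, for every network of $\mathcal N(n,p)$, the set $\rho^{k_0}(\Sigma)$ lies in a finite union of affine subspaces of dimension at most $D(n,p)$.*

For $n\le p$ there is nothing to prove, so we suppose $n>p$ in this section. Let $J_1,J_2,\dots$ be the avalanches of an orbit. We count its spikes by $W_0:=0$ and $W_k:=\#J_1+\dots+\#J_k$.

**Lemma 3.1.** *Let $k<l$. If $J_{k+1}\cup\dots\cup J_l=I$, then $W_l-W_k\ge n$. Otherwise $W_l-W_k\le p-1$.*

*Proof.* The first assertion is clear. A neuron that belongs to none of these avalanches ends with a potential at least $W_l-W_k$, and this potential is smaller than $p$. ∎

So the numbers $W_k$ have no difference in $\{p,\dots,n-1\}$. The density of sets with missing differences is a classical subject [3]. Here we need a local estimate instead.

**Lemma 3.2.** *Let $0=W_0<W_1<\cdots$ be an infinite sequence of integers with no difference in $\{p,\dots,n-1\}$. If $L\ge1$ and $W_{k+L}-W_k\le p-1$ for all $k$, then $L\le D(n,p)$.*

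*Proof.* Call an integer $t\ge0$ *black* if $t$ is a term of the sequence, and *white* if $t+p$ is a term. No integer has both colours. If $t$ is black and $t'>t$ is white, then $t'+p-t$ is a difference larger than $p$. It is therefore at least $n$, so
$$t'-t\ge d+1. \tag{3}$$

Let $g(t)$ be the number of black integers in $(t,t+p]$. The number of white integers in this interval is $g(t+p)$. If $W_k\le t<W_{k+1}$, the interval contains $W_{k+1},\dots,W_{k+L}$. Hence $L\le g\le p$ everywhere. For $t\ge1$, the increment $g(t)-g(t-1)$ is $1$ if $t$ is white, $-1$ if $t$ is black, and $0$ otherwise.

A *run* is a maximal set of white integers not separated by a black one. Since $g$ increases at each element of a run, the runs have bounded cardinality. Choose a run of largest cardinality $u$, and let $t$ be its last element. Then $g(t)\ge L+u$.

The interval $(t,t+p]$ thus contains at least $L+u$ black integers and at least $L$ white ones. These white integers meet some number $j\ge1$ of runs, and $ju\ge L$. The last coloured integer before each of these runs is black and larger than $t$. By (3), each of these runs is immediately preceded by $d$ uncoloured integers of the interval. Counting the integers of the interval, we get
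$$p\ \ge\ 2L+u+jd\ \ge\ \frac{2j+1}{j}\,L+jd .$$
This says that $L\le ja_j$. ∎

*Proof of Theorem 2.* Consider the finite sequences with increments at most $n$ that satisfy the conditions of Lemma 3.2 for $L=D+1$. They form a finitely branching tree without an infinite branch. By König's lemma, their length is bounded. Lemma 3.1 then gives $k_0(n,p)$ with the following property: every orbit has $D+1$ consecutive avalanches $J_{l-D},\dots,J_l$, with $l\le k_0$, whose union is $I$.

Let $t_k$ be the time of $J_k$. Let $k(i)\in[l-D,l]$ be the index of the last of these avalanches that contains $i$. Just after $J_l$ we have
$$1-\epsilon V_i=e^{-\epsilon(t_l-t_{k(i)})}-\epsilon\sum_{k(i)<k\le l}H(J_k,i)\,e^{-\epsilon(t_l-t_k)} .$$
For each of the finitely many choices of the avalanches, this is an affine function of the $D$ numbers $e^{-\epsilon(t_l-t_k)}$, $l-D\le k<l$. By Section 2.2, the remaining $k_0-l$ iterations do not increase the dimension. ∎

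**Remark 3.3.** If $n\ge2p-1$, then $p-jd\le2$ for all $j\geq1$, so $D=0$. The proof then produces an avalanche equal to $I$, and every orbit synchronizes. The number $2p-1-n$ in Theorem 1 is thus the number of neurons missing for this guarantee.

To evaluate $D$, we will use the identity
$$ja_j-(j-1)a_{j-1}=\frac{p-(2j^2-1)d}{4j^2-1}\qquad(j\ge1). \tag{4}$$
If $n\ge8p/7+1$, that is $7d\ge p$, it gives $D=\max\{0,\lfloor a_1\rfloor\}$, where $\lfloor a_1\rfloor=\lceil(2p-1-n)/3\rceil$. If $n=p+1$, then $ja_j$ increases strictly to $p/2$, so $D=\lfloor(p-1)/2\rfloor$.

## 4 Networks with a large limit set

We now construct networks in which large avalanches alternate with series of isolated spikes. As in [9], we prescribe the firing pattern and solve for the weights.

### 4.1 Schedules

Let $j\ge1$, $s\ge0$ and $L:=j(s+1)$. Split $I$ into groups $G_0,\dots,G_L$, of sizes $n_0,\dots,n_L$. The groups $G_0,\dots,G_j$ are called *slow*. The other $js$ groups are singletons, called *fast*, and are arranged in $j$ ordered lists $S_0,\dots,S_{j-1}$ of length $s$.

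The *stage* $k$ consists of the slow group $G_{k\bmod(j+1)}$ followed by the list $S_{k\bmod j}$. The *schedule* is the periodic sequence of groups obtained by concatenating the stages. Its period consists of $j(j+1)$ stages if $s\ge1$, and of $j+1$ stages if $s=0$.

A *window* of $G_b$ is the sequence of groups strictly between two consecutive occurrences of $G_b$. We denote its length by $m_b-1$. A window of a slow group contains each other slow group once, one list twice, and the other lists once. A window of a fast group contains $j$ slow groups, and each other fast group once.

Let $\bar n$ be the largest size of a slow group. Define the *nominal weights* by $\bar w_{ab}:=\bar n$ if $G_a$ is slow and $G_b$ is fast, and by $\bar w_{ab}:=n_a$ otherwise. The sequence of the nominal weights $\bar w_{ab}$ along a window of $G_b$ does not depend on the window. Its sum is the *load*
$$Q_b=n-n_b+s\quad(G_b\text{ slow}),\qquad Q_b=j\bar n+js-1\quad(G_b\text{ fast}).$$

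**Lemma 4.1.** *Let $n>p$, and let $j,u\ge1$ satisfy $2ju+u+jd\le p$. There is a schedule with $s=u-1$ and $L=ju$ whose slow groups have sizes at least $d+1+u$ and loads at most $p-1$, and whose fast groups have loads at most $p-u+j-2$.*

*Proof.* The hypothesis is equivalent to $n-js\ge(j+1)(d+1+u)$. Share $n-js$ neurons as evenly as possible between the slow groups. The smallest size $\underline n$ is at least $d+1+u$, so the slow loads are at most $n-d-2=p-1$. The sizes differ by at most one, so $j\bar n\le(n-js-\underline n)+j-1$. The fast loads are therefore at most $n-\underline n+j-2\le p-u+j-2$. ∎

Label the neurons so that $b\in G_b$. We call $b$ the *leader* of $G_b$, and the other members its *followers*. Write $w_{ai}:=H(G_a,i)$. The weights received by a follower $i\in G_b$ will always satisfy the open condition
$$0<H_{kb}-H_{ki}<\eta\qquad\forall\,k\notin G_b. \tag{5}$$
We take $\eta$ so small that these weights exceed $1$ when those of the leaders do, and that $\eta$ times the number of spikes in a period is less than $1/2$.

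Suppose that at the beginning of a period each *lag* $V_b-V_i$ belongs to $[0,1/2)$. As long as the leaders follow the schedule, the lags stay in $[0,1)$. So a follower never fires without its leader, and it always fires when its leader does. Each group is reset during the period, so at the end the lags are again in $[0,1/2)$. It is therefore enough to study the leaders.

### 4.2 Repelling periodic orbits

**Proposition 4.2.** *If a schedule has all its loads at most $p-1$, then for every $\epsilon\in(0,1/p)$ there is a nonempty open set of weights larger than $1$ for which $\dim\Omega\ge L$.*

*Proof.* Set the weights inside each group equal to $2$. Put $w_{ab}=\lambda_b\bar w_{ab}$, shared equally between the neurons of $G_a$. We look for an orbit that follows the schedule with a pause $\delta$ between consecutive avalanches.

Let $c_1,\dots,c_{m_b-1}$ be the indices of a window of $G_b$. The leader $b$ reaches the threshold at the prescribed instant if
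$$\lambda_b\sum_{l=1}^{m_b-1}\bar w_{c_lb}\,e^{-\epsilon\delta(m_b-l)}+\frac{1-e^{-\epsilon\delta m_b}}{\epsilon}=p .$$
It does not fire earlier, because its potential is strictly increasing. The equation does not depend on the window, and its solution $\lambda_b$ tends to $p/Q_b>1$ as $\delta\to0$. For small $\delta$ we obtain a periodic orbit of a network with all its weights larger than $1$.

Start the period just after a firing of $G_0$, and let $v=(V_1,\dots,V_L)$. Near the point $v^*$ of this orbit, one period defines a map $v\mapsto F(v)$. It is induced by a matrix $M$ acting on $(Y_0,\dots,Y_L)$, which is a product of the maps (2). The inverse of the factor associated with $G_a$ is
$$Y_a\mapsto\kappa Y_a,\qquad Y_b\mapsto Y_b+\epsilon w_{ab}Y_a\quad(b\ne a).$$
This matrix is nonnegative, and its diagonal and its column $a$ are positive. Every group occurs in a period, so $M^{-1}$ is a positive matrix.

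The periodic orbit gives a positive eigenvector of $M^{-1}$. By Perron's theorem, its eigenvalue is simple and strictly dominant (compare the stability analysis in [18]). Hence the $L$ eigenvalues of $DF(v^*)$ have modulus larger than $1$. This repelling fixed point persists under small changes of the weights.

The fixed point has arbitrarily small neighbourhoods $U$ with $F(U)\supset U$. So, for every $k$, the projection of $\rho^k(\Sigma)$ on the coordinates $v$ contains $U$. By compactness the projection of $\Omega$ contains $U$, and $\dim\Omega\ge L$. ∎

*Proof of part 2) of Theorem 1.* If $n\le p$, take $s=0$ and $n$ slow groups of size one. The loads are $n-1\le p-1$, and $L=n-1$.

Let $n>p$, $j\ge1$ and $u:=\lfloor a_j\rfloor\ge1$. Then $2ju+u+jd\le p$. If $d=0$, replace $(j,u)$ by $(ju,1)$. If $d\ge1$ and $u<j$, exchange $j$ and $u$. Both operations preserve the inequality and the product $ju$. We may thus suppose that $u\ge j$, or that there is no fast group. All the loads of Lemma 4.1 are then at most $p-1$, and Proposition 4.2 gives $\Delta\ge ju$.

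This proves that $\Delta\ge\max_j j\lfloor a_j\rfloor$. The values of $D$ computed after (4) are reached with $j\le1$ when $7d\ge p$, and with $j=\lfloor(p-1)/2\rfloor$ when $d=0$. ∎

## 5 Hyperchaotic attractors

The orbits of Section 4 are repelling, so they are not seen from typical initial states. We now confine the expansion around such an orbit, at the price of three additional spikes for each firing of $G_0$.

### 5.1 Principal result

**Definition 5.1.** A *hyperchaotic attractor of dimension $L\ge1$* is an ergodic $\rho$-invariant probability $\mu$ with the following properties.

a) It is carried by finitely many $L$-dimensional affine subspaces, and it is absolutely continuous with respect to their $L$-dimensional volume.

b) The $L$ Lyapunov exponents of $\rho$ along these subspaces are positive.

c) The states whose orbits equidistribute according to $\mu$ form a set of positive $(n-1)$-dimensional Lebesgue measure in $\Sigma$.

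**Proposition 5.2.** *Suppose that a schedule has $n_0\ge3$, slow loads at most $p-4$, and fast loads at most $p-1-3j$. Then a nonempty open subset of $\mathcal N(n,p)$ consists of networks with a hyperchaotic attractor of dimension $L$.*

The proof is given in Section 5.2. We first deduce the last part of the main theorem.

*Proof of part 3) of Theorem 1.* If $4\le n\le p-3$, take $s=0$, $n_0=3$, and $n-3$ other slow groups of size one. The loads are at most $n-1\le p-4$, and $L=n-3=D-2$.

Let $n>p$, and apply Lemma 4.1 with $p-3$ in place of $p$. Proposition 5.2 gives an attractor of dimension $ju$ whenever $j,u\ge1$ and
$$2ju+u+j(d+3)\le p-3,\qquad u\ge4(j-1). \tag{6}$$
If $7d\ge p$ and $D\ge3$, take $j=1$ and $u=\lfloor a_1\rfloor-2=D-2$.

Suppose now that $7d<p$ and $p\ge100$. Let $j\ge2$ be the largest integer such that $j\le\sqrt p/5$ and $(2j^2-1)d\le p$. Let $u$ be the largest integer satisfying the first inequality of (6), so that $u\ge a_j-3$. Since $jd\le2p/7$, we have $a_j\ge2p/(7j)>7j$. Hence the second inequality of (6) also holds.

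If $j<\lfloor\sqrt p/5\rfloor$, then (4) gives $D\le ja_j$. Otherwise it gives
$$D\le ja_j+\sum_{i>j}\frac{p}{4i^2-1}=ja_j+\frac{p}{2(2j+1)}\le ja_j+\frac53\sqrt p .$$
In both cases $ju\ge ja_j-\frac35\sqrt p\ge D-3\sqrt p$. ∎

### 5.2 Proof of Proposition 5.2

Two neurons of $G_0$ will form a switch. Once per period they test the sign of an affine function of the state, and according to the result they emit or omit one spike. This single bit keeps all the expanding directions bounded. The principle is that of sliding mode control [19]. Attractors of full dimension for abstract maps with two pieces appear in [11].

**Step 1: a network without leak.** We first take $\epsilon=0$. Choose two neurons $x,y\in G_0\setminus\{0\}$. They are no longer treated as followers, and for the remaining followers in $G_0$ we impose (5) also for $k=x,y$.

Let $\delta>0$ be small and $h:=1+\delta$. We look for an orbit that follows the schedule with pauses $\delta$, except that each firing of $G_0$ is replaced by an *episode*:
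$$\text{avalanche }\{x,y\},\qquad\text{pause of length }h+\delta,\qquad\text{avalanche }G_0 .$$

Put $H_{yx}=H_{0x}=H_{0y}=2p$, and $H_{xb}=H_{yb}=h$ for all the leaders $b=0,\dots,L$.

Let $b\ge1$. Denote by $\tilde w_{ab}$ the nominal weights computed with $n_0+3$ in place of $n_0$, and by $\tilde Q_b$ their sum along a window. By hypothesis $\tilde Q_b\le p-1$. Put
$$\lambda_b:=\frac{p-m_b\delta}{\tilde Q_b},\qquad w_{ab}:=\lambda_b\tilde w_{ab}\quad(a\ne0),\qquad w_{0b}:=\lambda_b\tilde w_{0b}-3h-\delta .$$
An episode raises the leader $b$ by $2h+(h+\delta)+w_{0b}=\lambda_b\tilde w_{0b}$. So this leader fires at the prescribed instants.

For $a\ne0$, choose $E_a$ close to $2n_a/Q_0$ and put
$$w_{ax}:=\frac{n_a(p-m_0\delta)}{Q_0},\qquad w_{ay}:=w_{ax}-E_a,\qquad w_{a0}:=\frac{n_a(p-m_0\delta-3h-\delta)}{Q_0}.$$
At the beginning of an episode we then have
$$V_x=p,\qquad V_y=p-\sum_{a\ge1}r_aE_a,\qquad V_0=p-3h-\delta,$$
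where $r_a\in\{1,2\}$ is the number of occurrences of $G_a$ in the preceding window. Let $H_{xy}$ be the maximum of $\sum r_aE_a$ over the windows of $G_0$. It is close to $2$, and it makes $y$ fire with $x$ in every episode.

Each total weight from a group is shared equally between those of its neurons whose weight is not yet fixed. The remaining weights inside the groups are equal to $2$. For small $\delta$ all the weights exceed $1$, because $Q_0\le p-4$ and $\lambda_b\to p/\tilde Q_b>1$. We obtain a network $H^*$ with the desired periodic orbit.

Distinct windows of $G_0$ in a period repeat distinct lists. So, for $E$ outside finitely many hyperplanes, exactly one of them attains the maximum $H_{xy}$. We start the period at the beginning of this window, and call *critical* the episode that ends it. Let $v^*$ be the initial value of $v=(V_1,\dots,V_L)$.

The only borderline event of this orbit is the firing of $y$ in the critical episode. Hence, for $(\epsilon,H,v)$ near $(0,H^*,v^*)$, a period has two possible itineraries.

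- $\sigma=0$: the itinerary described above.
- $\sigma=1$: in the critical episode $x$ first fires alone. Very shortly afterwards $y$ reaches the threshold and starts the avalanche $\{x,y\}$.

In the second case, the additional spike raises all the leaders by about $h$. This shortens the following pause to about $\delta$, and the rest of the itinerary is unchanged.

**Step 2: the two branches.** At the beginning of a period $Y_x=Y_y=Y_0$. By (2), the itinerary $\sigma$ acts on $Y=(Y_0,\dots,Y_L)$ by a matrix $M_\sigma=\mathrm{Id}+\epsilon N_\sigma$. The entries of $N_\sigma$ are polynomials in $H$, $\epsilon$ and $1/\kappa$. At $\epsilon=0$,
$$(N_\sigma Y)_b=\nu_b\,p\,Y_b-\sum_{a=0}^{L}A^\sigma_{ab}Y_a. \tag{7}$$
Here $\nu_b$ is the number of occurrences of $G_b$ in a period. The number $A^\sigma_{ab}$ is the total weight that the leader $b$ receives from neurons of $G_a$ during the period, in the avalanches that do not contain $b$.

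Write $\hat v:=(0,v)$, $\mathbf 1:=(1,\dots,1)$ and $\pi Y:=(Y_b-Y_0)_{1\le b\le L}$. The initial vector is $Y=\mathbf 1-\epsilon\hat v$. So the branches of the period map $F$ are
$$F_\sigma(v)=\frac{v-\pi N_\sigma\mathbf 1+\epsilon\,\pi N_\sigma\hat v}{1+\epsilon(N_\sigma\mathbf 1)_0-\epsilon^2(N_\sigma\hat v)_0}. \tag{8}$$

At $(0,H^*)$ each leader returns to its initial potential. Hence $N_\sigma\mathbf 1=T_\sigma\mathbf 1$, where $T_\sigma$ is the duration of the period. At this point the matrix $\mathcal L_\sigma:=N_\sigma-T_\sigma\mathrm{Id}$ is given by
$$(\mathcal L_\sigma Y)_b=\sum_{a\ne b}A^\sigma_{ab}(Y_b-Y_a).$$
Put $\Lambda_\sigma v:=\pi\mathcal L_\sigma\hat v$. The additional spike adds $h$ to each $A_{0b}$, so $\Lambda_1=\Lambda_0+h\,\mathrm{Id}$. If $H=H^*+O(\epsilon)$, then (8) gives, uniformly on bounded sets,
$$DF_\sigma=\mathrm{Id}+\epsilon\Lambda_\sigma+O(\epsilon^2). \tag{9}$$

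We use the norm $|v|:=\max_b\hat v_b-\min_b\hat v_b$. Since $A^\sigma_{ab}\ge1$ for $a\ne b$, the vector $\mathcal L_\sigma\hat v$ is at least $|v|$ where $\hat v$ is maximal, and at most $-|v|$ where $\hat v$ is minimal. Therefore
$$|v+t\Lambda_\sigma v|\ge(1+2t)|v|\qquad\forall\,t\ge0. \tag{10}$$

It remains to describe the switch. We have $\sigma=1$ if and only if $Y_y-Y_x>\epsilon H_{xy}Y_x/\kappa$ at the beginning of the critical episode. Each firing of a group $G_a$ in the preceding window adds $\epsilon E_aY_a/\kappa$ to $Y_y-Y_x$, where $E_a=w_{ax}-w_{ay}$. After division by $\epsilon/\kappa$, the condition reads
$$\psi(v):=\ell(\mathbf 1-\epsilon\hat v)>0 .$$
Here $\ell$ is a linear form whose coefficients are polynomials in $H$, $\epsilon$ and $1/\kappa$. At $\epsilon=0$,
$$\ell(Y)=\sum_{a\ge1}r_aE_aY_a-H_{xy}Y_0. \tag{11}$$
Let $Kv:=\sum r_aE_av_a$, computed at $H^*$.

**Lemma 5.3.** *After an arbitrarily small change of $H^*$, which preserves the two itineraries near $v^*$, the equality $\psi(v^*)=0$ at $\epsilon=0$, and the properties stated in Step 2, the forms $K,K\Lambda_1,\dots,K\Lambda_1^{L-1}$ are linearly independent.*

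The proof is in Appendix 7.1.

**Step 3: a trapping region.** By (10), we can define the linear forms
$$\xi_0:=K,\qquad \xi_i:=K(\Lambda_1+i\,\mathrm{Id})^{-1}\quad(1\le i\le L-1).$$
They are independent. Indeed, a nontrivial relation between them, multiplied by $\prod_i(\Lambda_1+i\,\mathrm{Id})$, would give $KP(\Lambda_1)=0$ for a nonzero polynomial $P$ of degree less than $L$. Moreover,
$$\xi_i\Lambda_\sigma=\xi_0-\big(i+(1-\sigma)h\big)\xi_i\qquad(i\ge1). \tag{12}$$
Let $q$ be the vector with $\xi_0(q)=1$ and $\xi_i(q)=0$ for $i\ge1$.

We adjust the $2L+1$ weights $H_{0b}$, $H_{xb}$ ($1\le b\le L$) and $H_{xy}$ so that
$$F_0(v^*)=v^*-\epsilon q,\qquad F_1(v^*)=v^*+\epsilon q,\qquad \psi(v^*)=0 .$$
These equations hold at $(0,H^*)$. At that point, by (7), (8) and (11), the weights act as follows.

- $H_{0b}$ moves only the components $b$ of $F_0$ and $F_1$, both at the rate $\nu_0$.
- $H_{xb}$ moves only the same components, at the rates $2\nu_0$ and $2\nu_0+1$.
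- $H_{xy}$ moves only $\psi$, at the rate $-1$.

The Jacobian is invertible, and the implicit function theorem gives a solution $H=H^*+O(\epsilon)$.

Write $v=v^*+\epsilon\zeta$. For bounded $\zeta$, by (9) and (11), the branches and the switch become
$$\zeta\mapsto\zeta'=\zeta-(-1)^\sigma q+\epsilon\Lambda_\sigma\zeta+O(\epsilon^2),\qquad \psi=-\epsilon^2\big(\xi_0(\zeta)+O(\epsilon)\big).$$
Consider the parallelepiped
$$B:=\{v^*+\epsilon\zeta:\ |\xi_0(\zeta)|\le2,\ \ |\xi_i(\zeta)|\le3\ \ \forall\,i\ge1\}$$
and its closed halves $B_0:=B\cap\{\psi\le0\}$ and $B_1:=B\cap\{\psi\ge0\}$. On $B_\sigma$ we have $-O(\epsilon)\le(-1)^\sigma\xi_0(\zeta)\le2$, so $|\xi_0(\zeta')|\le1+O(\epsilon)$. For $i\ge1$, (12) gives
$$|\xi_i(\zeta')|\le3(1-\epsilon)+2\epsilon+O(\epsilon^2)<3 .$$

Fix $\epsilon>0$ small enough. Using also (9) and (10), we obtain $\chi>1$ such that:

i) every $v\in B$ follows one of the two itineraries;

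ii) $F_\sigma(B_\sigma)$ is contained in the interior of $B$;

iii) $|F_\sigma(v)-F_\sigma(v')|\ge\chi|v-v'|$ on a ball containing $B$ in its interior.

Keep $B$ fixed and decrease $\chi>1$ slightly. By compactness, these properties hold for all the parameters $(\epsilon,H)$ in some open set $\mathcal O\subset\mathcal N(n,p)$.

**Step 4: an absolutely continuous measure.** We use the following special case of a theorem of Saussol [17]. Its hypotheses are also recalled in [1, Section 4].

*Let $B\subset\mathbb R^L$ be a compact convex polytope, divided into finitely many convex polytopes $Z$ with disjoint nonempty interiors. Suppose that $T:B\to B$ coincides, on the interior of each $Z$, with a $C^2$ diffeomorphism of a neighbourhood of $Z$ that multiplies Euclidean distances by at least $1/\varsigma>1$. Suppose that no point lies on more than $m$ facets, counted over all the $Z$. If*
$$\varsigma+\frac{4\varsigma}{1-\varsigma}\,m\,\frac{\omega_{L-1}}{\omega_L}<1,$$
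*where $\omega_L$ is the volume of the unit ball of $\mathbb R^L$, then $T$ has an ergodic absolutely continuous invariant probability.*

Our expansion is weak, so we apply this theorem to a high iterate of $F$. As in [2, 8], we bound $m$ by a general position argument. Here it has to be carried out inside the family of networks. For a word $\sigma_1\sigma_2\dots$, put $\ell_0:=\ell$ and $\ell_i:=\ell M_{\sigma_i}\cdots M_{\sigma_1}$.

**Lemma 5.4.** *For every word and all $0\le i_0<\dots<i_L$, the determinant of $\ell_{i_0},\dots,\ell_{i_L}$ is a nonzero rational function of $(\epsilon,H)$.*

The proof is in Appendix 7.2.

Fix $k>L$. Remove from $\mathcal O$ the zeros of the finitely many determinants with $i_L<k$. What remains is open and dense in $\mathcal O$. The pieces of $F^k$ are the convex polytopes
$$Z_{\sigma_1\dots\sigma_k}:=\{v\in B:\ (-1)^{\sigma_{i+1}}\ell_i(\mathbf 1-\epsilon\hat v)\le0\ \text{ for }0\le i<k\}$$
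that have nonempty interior. By ii) and iii), the corresponding composition of branches is defined near the piece, and it expands the norm $|\cdot|$ by at least $\chi^k$.

At a given point $v$, at most $L$ of the forms $\ell_0,\dots,\ell_{k-1}$ vanish along any word. The tree of the words whose polytopes contain $v$ can branch only where one of these forms vanishes. So $v$ belongs to at most $2^L$ pieces. It lies on at most $2L$ facets of each, including those that come from $B$.

Thus $m\le L\,2^{L+1}$ independently of $k$, while $\varsigma=O(\chi^{-k})$. For large $k$ the theorem applies to $F^k$. Averaging the resulting measure over the first $k$ iterates of $F$, we get an ergodic absolutely continuous $F$-invariant probability $\mu_0$ on $B$.

**Step 5: return to the network.** Let $\Sigma_B$ be the set of the states in which $G_0$ is at potential $0$, $v\in B$, and the lags belong to $[0,1/2)$. During a period every neuron is reset, and the avalanches and their times depend only on $v$. The state at the end of the period is therefore a function $\Psi(v)\in\Sigma_B$, whose leaders have the potentials $F(v)$.

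Let $\tau(v)$ be the number of avalanches of the period. Then $\rho^{\tau(F(v))}(\Psi(v))=\Psi(F(v))$. Let $\mu$ be the normalization of
$$\int_B\ \sum_{0\le i<\tau(F(v))}\delta_{\rho^i(\Psi(v))}\ d\mu_0(v).$$
It is $\rho$-invariant and ergodic, being the image of a tower over $(F,\mu_0)$.

On each piece of $F^2$, each of the maps $v\mapsto\rho^i(\Psi(v))$ is projective. It is also an immersion, because composing it with the remaining avalanches of the period and projecting on the leaders gives a branch of $F^2$. This proves a). By iii), the Lyapunov exponents along the images of these maps are at least $\log\chi/\max\tau$. This proves b).

Let $\mathcal G$ be the set of the $v\in B$ for which the orbit of $\Psi(v)$ equidistributes according to $\mu$. By Birkhoff's theorem $\mu_0(\mathcal G)=1$. Choose $v^1$ in the interior of $B$ with $\psi(v^1)\ne0$ and $F(v^1)\in\operatorname{supp}\mu_0$.

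Consider the states with $V_x=0$, with $V_y$ and $V_0$ small and positive, with small positive lags, and with $v$ near $v^1$. They contain an open subset of $\Sigma$. They follow the itinerary of $v^1$, and they arrive in $\Sigma_B$ after one period. For fixed $V_y$, $V_0$ and lags, the final potentials of the leaders are given by a diffeomorphism in $v$ that is close to $F$. Its image contains a fixed neighbourhood of $F(v^1)$, in which $\mathcal G$ has positive Lebesgue measure. Fubini's theorem gives c). ∎

## 6 Conclusion

The size of an all-to-all excitatory network and its smallest weight bound its asymptotic dimension, whatever the other weights and the current. The reason is arithmetic: no block of consecutive avalanches can contain between $p$ and $n-1$ spikes. This restriction is empty for $n\le p$. It halves the possible dimension as soon as $n=p+1$, and it leaves only the synchronized orbit when $n\ge2p-1$. Close to that size, three neurons must be removed to gain each further degree of freedom.

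The same count also governs observable chaos, up to the errors and the exceptions stated in Theorem 1. In particular, the expansion found in [5] can produce chaotic attractors on open sets of parameters, with a number of positive exponents proportional to $n$. This needs no inhibition, no delay and no difference between the neurons.

Three points remain open. The first is the exact rounding of $\Delta$ for $p+1<n<8p/7+1$. The second is the exact largest dimension of an attractor, especially for $p-2\le n\le p$, where our switch does not fit without halving the dimension. The third is whether such attractors exist for a leak fixed in advance.

## 7 Appendix: two technical proofs

### 7.1 Proof of Lemma 5.3

We change slightly the weights between distinct leaders, keeping each sum $d_b:=\sum_{a\ne b}A^1_{ab}>0$ fixed. By (7) and (8), this preserves the identities $N_\sigma\mathbf 1=T_\sigma\mathbf 1$ and $F_\sigma(v^*)=v^*$ at $\epsilon=0$. It also preserves $\Lambda_1=\Lambda_0+h\,\mathrm{Id}$. We also change $E$ slightly, keeping $H_{xy}=\sum r_aE_a$ for the critical window. All the other requirements are open conditions.

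The determinant of $K,K\Lambda_1,\dots,K\Lambda_1^{L-1}$ is a polynomial on the affine space of the pairs $\big((A^1_{ab})_{a\ne b},K\big)$ with these sums. It is enough to find one point of this space, admissible or not, where it does not vanish.

Take $Kv=v_1$. Take $A^1_{b+1,b}=d_b$, with indices modulo $L+1$, and let the other entries be zero. Then
$$(\Lambda_1v)_b=d_b(v_b-v_{b+1})+d_0v_1,\qquad v_{L+1}:=0 .$$
For $i<L$, the form $K\Lambda_1^i$ involves only $v_1,\dots,v_{i+1}$. The coefficient of $v_{i+1}$ is $(-1)^id_1\cdots d_i\ne0$. So these forms are independent. ∎

### 7.2 Proof of Lemma 5.4

The formulas for $M_\sigma$ and $\ell$ make sense for arbitrary real weights. It is again enough to find one choice for which the determinant does not vanish.

Take $H_{xb}=H_{yb}=0$ for all the leaders $b$. Then $M_0=M_1=\mathrm{Id}+\epsilon N$. By (7) and (11), we can choose the other weights so that, at $\epsilon=0$, we have $\ell(Y)=Y_0$ and the only nonzero off-diagonal entries of $N$ are $N_{b,b+1}=1$ for $0\le b<L$. The forms $\ell,\ell N,\dots,\ell N^L$ then have determinant $1$ at $\epsilon=0$.

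Since $\ell_i=\sum_{l\ge0}\binom{i}{l}\epsilon^l\,\ell N^l$, the Cauchy–Binet formula gives
$$\det(\ell_{i_0},\dots,\ell_{i_L})=\epsilon^{L(L+1)/2}\left(\det\left[\binom{i_a}{l}\right]_{0\le a,l\le L}+O(\epsilon)\right).$$
The last determinant equals $\prod_{a<b}(i_b-i_a)\big/\prod_{l\le L}l!$, which is not zero. ∎
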